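# On the Certifying Power of the Compatibility Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how incompatible two cyclic conditionals $p(x|z)$ and $q(z|x)$ can be when their compatibility loss is small but not zero. This loss, the mean squared mixed Hessian of $\log(p/q)$, is what the CyGen framework uses to make a decoder and an encoder define a joint distribution. When the conditional scores are strongly monotone, we show that it bounds the Fisher and KL incompatibility of the generated joint, with optimal dimension-free constants. The proof rests on a sharp bound for the entropy production of a non-reversible diffusion by the curl of its drift. For an arbitrary smooth positive data density, we identify the optimal constant, asymptotically for informative encoders, through a spectral gap on divergence-free fields. This gap can be large for well-separated clusters, but a hole in the data can destroy it. For a circle with noise $\sigma$, we construct conditionals that generate the data exactly and have loss at most $e^{-c/\sigma^2}$, yet give nearly mutually singular joints for every choice of marginals.

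## 1 Introduction

Liu et al. [1] showed that a generative model can be specified by a decoder $p(x|z)$ and an encoder $q(z|x)$, with no prior. The two must be *compatible*, that is, be the conditionals of one joint distribution. Their framework CyGen promotes this by penalizing
$$\mathbb E\,\big\|\nabla_x\nabla_z^\top\log\big(p(x|z)/q(z|x)\big)\big\|_F^2,$$
and generates data by a Langevin sampler built from the same ratio. Both steps are justified under exact compatibility. A trained model has positive loss, which raises two difficulties:

- **Irreversibility.** The drift of the sampler need not be a gradient. The generated distribution then has no explicit form and carries a stationary current.
- **Locality.** The loss tests only infinitesimal rectangles, and only where the reference distribution has mass. Compatibility constrains all cycles.

This leads us to ask: *What does a small compatibility loss certify?* We answer in two parts.

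**(1)** Under a condition on the two conditionals alone, the loss bounds the incompatibility, with optimal constants and no smallness assumption (Thms. 2.3 and 2.4). To handle irreversibility we prove an inequality for diffusions (Thm. 2.2). For a drift $-F$ in the plane, it says that entropy production is at most $\mathbb E[(\operatorname{curl}F)^2/\operatorname{div}F]$.

**(2)** For general data, the best constant is governed by one spectral quantity of the data distribution (Thm. 2.7). It separates the two kinds of support that motivate CyGen. Clusters along a line are harmless however far apart they are (Prop. 3.1). A hole can hide almost total incompatibility (Thm. 3.2).

### 1.1 Related work

**Near compatibility.** Arnold and Gokhale [2] study the joints most nearly compatible with finite conditional tables. They also give a $3\times3$ example with zeros that passes every rectangle test but fails on a longer cycle. Emerson [3] studies the complexity caused by such cycles. Hobert and Casella [4] treat ratios that factorize but give an improper joint. Our circle example uses the long-cycle mechanism with smooth positive densities and an exactly correct sampler. These works do not bound incompatibility by a differential loss.

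**Mixed Hessians.** Baptista et al. [5] bound conditional mutual information by a mixed Hessian, assuming log-Sobolev inequalities for conditionals of a given joint. That measures the distance to independence. Here $x$ and $z$ may be strongly dependent, and no joint is given in advance.

**Entropy production.** The closest result to Thm. 2.2 that we know is by De and Godec [6]. On bounded domains in dimensions two and three, they bound entropy production by a domain constant times the vorticity plus further terms involving the unknown stationary current. Under a hypothesis on the drift, we remove those terms and obtain the optimal constant in every dimension. Dechant [7] gives bounds by the size of the non-conservative force itself.

**Inequalities for forms.** For a given convex potential, Brascamp–Lieb inequalities for differential forms follow from the Bochner formula; see Le Peutrec [8]. We use that method. Our additional step is a cancellation that replaces the Hessian of the unknown stationary potential by the Jacobian of the drift. Our conditional variance estimate adapts Brascamp and Lieb's proof of Prékopa's theorem [9]. The link between topology and exponentially small eigenvalues on forms goes back to Witten; see [10].

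## 2 Approximate Compatibility Theory

**Setup.** Let $x\in\mathbb R^n$ with $n\ge2$, and $z\in\mathbb R^m$. Let $p(x|z)=e^{-P}$ and $q(z|x)=e^{-Q}$ be smooth positive conditional densities. Put
$$r:=\log(p/q)=Q-P,\qquad s:=\nabla_xr,\qquad R:=\nabla_x\nabla_z^\top r\in\mathbb R^{n\times m}.$$
Matrix norms and inner products are Frobenius unless marked. For a vector field $v$, its *curl* is the matrix $(dv)_{ik}:=\partial_iv_k-\partial_kv_i$.

We write $\mathbb E_x$, $\operatorname{Var}_x$, $\operatorname{Cov}_x$ for moments under $q(\cdot|x)$. We assume that $s$ and $\nabla_xQ$ have finite conditional second moments, and that $\int q\,dz$ and $\int sq\,dz$ are smooth in $x$ and can be differentiated under the integral. In particular $\mathbb E_x\nabla_xQ=0$.

The CyGen sampler draws $z\sim q(\cdot|x)$ and moves $x$ by $\varepsilon s(x,z)$ plus Gaussian noise of variance $2\varepsilon$. We study its continuous-time version,
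$$dX_t=-F(X_t)\,dt+\sqrt2\,dB_t,\qquad F(x):=-\mathbb E_xs=\mathbb E_x\nabla_xP. \tag{1}$$
A smooth positive probability density $\mu$ is *stationary* if
$$\operatorname{div}(\mu j)=0,\qquad\text{where } j:=F+\nabla\log\mu .$$
We then say that the pair *generates* $\mu$, and call $\rho(x,z):=\mu(x)q(z|x)$ the *generated joint*.

**Definition 2.1** (loss and incompatibility). The compatibility loss, the Fisher incompatibility and the KL incompatibility are
$$\mathcal C:=\mathbb E_\rho\|R\|^2,\qquad \mathcal I:=\mathbb E_\rho\Big|\nabla_x\log\frac{\rho(x|z)}{p(x|z)}\Big|^2,\qquad \mathcal K:=\mathbb E_\rho\log\frac{\rho(x|z)}{p(x|z)} .$$

One conditional of $\rho$ is exactly $q$, so $\mathcal I$ and $\mathcal K$ vanish precisely when $\rho$ is a compatible joint. The loss in [1] allows any absolutely continuous reference distribution. Our choice $\rho$ can be sampled from the model, and it equals their practical choice when $\mu$ is the data distribution.

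Since $\mathcal I=\mathbb E_\rho|s-\nabla\log\mu|^2$, conditioning on $x$ gives
$$\mathcal I=\mathcal V+\mathcal E,\qquad \mathcal V:=\mathbb E_\mu\operatorname{tr}\operatorname{Cov}_x(s),\qquad \mathcal E:=\mathbb E_\mu|j|^2. \tag{2}$$
A Poincaré inequality for the encoder bounds $\mathcal V$ by the loss. The difficult term is $\mathcal E$, the *entropy production* of the sampler.

### 2.1 Monotone Case

#### 2.1.1 Entropy production and curl

Call a symmetric matrix *$\kappa$-two-positive* if its two smallest eigenvalues sum to at least $\kappa>0$. For such a matrix $S$, with eigenvalues $\theta_i$, and an antisymmetric $\Omega$, define
$$\Phi(S,\Omega):=\sup_{A=-A^\top}\big\{\langle A,\Omega\rangle-\operatorname{tr}(A^\top SA)\big\}=\sum_{i<k}\frac{\Omega_{ik}^2}{\theta_i+\theta_k}\le\frac{\|\Omega\|^2}{2\kappa}. \tag{3}$$
The entries $\Omega_{ik}$ are taken in an orthonormal eigenbasis of $S$. Call $F$ *confining* if $F(x)\cdot x\ge c|x|^2-c'$ for some $c,c'>0$.

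**Theorem 2.2** (curl bound). *Let $F$ be any smooth confining field whose Jacobian has polynomial growth. Suppose that the symmetric part $S$ of the Jacobian is everywhere $\kappa$-two-positive. Then the diffusion with drift $-F$ has a unique stationary density $\mu$, and*
$$\mathbb E_\mu|F+\nabla\log\mu|^2\le\mathbb E_\mu\Phi(S,dF).$$
*Equality holds for $F(x)=x+Ax$ with any antisymmetric $A$.*

The proof is in Appx. C.1. To see the idea, write $j$ as the weighted divergence of a closed 2-form $\eta$. The Bochner formula controls $\eta$ through $-\nabla^2\log\mu$, whose sign is unknown. Replacing this matrix by $S$ creates a cubic error involving $\eta$, $\eta$ and $\nabla j$. Because $j$ is the divergence of that same $\eta$, the error integrates to exactly zero.

#### 2.1.2 Compatibility bound in the monotone case

The symmetric part of the Jacobian of $(\nabla_xP,\nabla_zQ)$ is
$$H:=\begin{pmatrix}\nabla_x^2P&N\\N^\top&D\end{pmatrix},\qquad N:=\tfrac12\nabla_x\nabla_z^\top(P+Q),\qquad D:=\nabla_z^2Q .$$
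For a compatible pair, $H$ is the Hessian of the negative log-joint. It remains computable when no joint exists. Let $T:=\nabla_x^2P-ND^{-1}N^\top$ be its Schur complement.

**Theorem 2.3** (compatibility bound). *Suppose that all derivatives of $P$ and $Q$ have polynomial growth, that $F$ is confining, that $D\succeq\beta I$ with $\beta>0$, and that $T$ is everywhere $\kappa$-two-positive. Then the pair generates a unique $\mu$, and*
$$\mathcal I\le\mathbb E_\rho\Big[\operatorname{tr}(RD^{-1}R^\top)+\Phi\big(T,\;ND^{-1}R^\top-RD^{-1}N^\top\big)\Big]. \tag{4}$$
*In particular, if $\|ND^{-1}\|_{\rm op}\le L$, then $\mathcal I\le(1/\beta+2L^2/\kappa)\,\mathcal C$.*

The condition allows $H$ one negative direction. When $H$ is positive definite, the two terms in (4) combine and the dependence on $L$ disappears.

**Theorem 2.4** (sharp bound, monotone). *Suppose that all derivatives of $P$ and $Q$ have polynomial growth, and that $H\succeq\operatorname{diag}(\alpha I_n,\beta I_m)$ with $\alpha,\beta>0$. Then the pair generates a unique $\mu$, and*
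$$\mathcal I\le\mathbb E_\rho\operatorname{tr}\big(R\,(H^{-1})_{zz}R^\top\big)\le\frac{\mathcal C}{\beta},\qquad\qquad \mathcal K\le\frac{\mathcal C}{2\alpha\beta}.$$
*The constants $1/\beta$ and $1/(2\alpha\beta)$ are optimal for all $n,m,\alpha,\beta$.*

See Appx. C.2 and C.3 for the proofs. The Poincaré inequality alone would give $\mathcal V\le\mathcal C/\beta$. The theorem says that the same constant also covers the entire entropy production.

#### 2.1.3 Determinacy in the monotone case

Approximate compatibility comes with approximate uniqueness: any joint that nearly has the two conditionals is near the generated one. We rescale $x$ and $z$ so that $\alpha=\beta=1$.

**Corollary 2.5** (determinacy). *Under Thm. 2.4 with $\alpha=\beta=1$, every smooth positive joint density $\pi$ with finite moments of all orders satisfies*
$$W_2(\pi,\rho)\le\sqrt{\mathcal C}+\Big(\mathbb E_\pi\Big[\big|\nabla_x\log\tfrac{\pi(x|z)}{p(x|z)}\big|^2+\big|\nabla_z\log\tfrac{\pi(z|x)}{q(z|x)}\big|^2\Big]\Big)^{1/2}.$$

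### 2.2 General Case

We now drop convexity. We fix the distribution to be generated and ask for the best constant over the models that generate it.

**Definition 2.6** (curl gap). For a smooth positive probability density $\mu$, let
$$\lambda(\mu):=\inf\Big\{\frac{\frac12\mathbb E_\mu\|dv\|^2}{\mathbb E_\mu|v|^2}\;:\;0\ne v\in C_c^\infty(\mathbb R^n;\mathbb R^n),\ \operatorname{div}(\mu v)=0\Big\}.$$

This is the bottom of the coexact spectrum of the weighted Hodge Laplacian on 1-forms.

Rescaling $z$ changes $\mathcal C$ but not $\mathcal I$, so the latent scale must be fixed. Let $\mathcal M(\mu,J)$ consist of the pairs that generate $\mu$ with $\mathcal E<\infty$ and whose encoder satisfies, for every $x$,
$$\operatorname{Var}_x(f)\le\mathbb E_x|\nabla_zf|^2\ \text{ for all smooth }f,\qquad \operatorname{Cov}_x(\nabla_x\log q)\preceq JI .$$
Thus $J$ bounds the Fisher information that $z$ carries about $x$. Let $c(\mu,J)$ be the smallest constant such that $\mathcal I\le c(\mu,J)\,\mathcal C$ on $\mathcal M(\mu,J)$.

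**Theorem 2.7** (optimal constant, general). *For every smooth positive probability density $\mu$, with the convention $1/0=\infty$,*
$$c(\mu,J)\le1+\frac{2J}{\lambda(\mu)},\qquad\qquad\lim_{J\to\infty}\frac{c(\mu,J)}{J}=\frac{2}{\lambda(\mu)} .$$

The proof is in Appx. C.4. For the upper bound, the loss controls the curl of the drift, and the gap turns curl into current. For the lower bound, we plant a prescribed current in the decoder at the least possible loss.

## 3 Implications for Generative Modeling

### 3.1 Common Architectures

**Gaussian conditionals.** Let $p=\mathcal N(f(z),\sigma_d^2I)$ and $q=\mathcal N(g(x),\sigma_e^2I)$, where $f$ and $g$ have derivatives of polynomial growth. In terms of their Jacobians, put $A_f:=(\sigma_e/\sigma_d)f'(z)$ and $A_g:=(\sigma_d/\sigma_e)g'(x)^\top$. Suppose that $\|A_f+A_g\|_{\rm op}\le2\ell<2$ everywhere. Then $H$ is uniformly positive definite and $(H^{-1})_{zz}\preceq\sigma_e^2(1-\ell^2)^{-1}I$. Thm. 2.4 and the Gaussian log-Sobolev inequality give
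$$\mathcal K\le\frac{\mathbb E_\rho\|A_f-A_g\|^2}{2(1-\ell^2)} .$$

**Flow encoders.** When $z$ is a flow of a standard Gaussian seed $e$, Liu et al. [1] train with the simplified loss $\tilde{\mathcal C}:=\mathbb E\|\nabla_e\,s(x,z(e,x))\|^2$. The Gaussian Poincaré inequality gives $\mathcal V\le\tilde{\mathcal C}$. The proof of Thm. 2.7 then yields $\mathcal I\le(1+2J/\lambda(\mu))\,\tilde{\mathcal C}$, with no Poincaré assumption on the encoder.

### 3.2 Data with Clusters

**Proposition 3.1** (large gaps).

**(i)** *If $\mu=e^{-U}$ has Poincaré constant $c_P$ and $\nabla^2U\succeq\kappa I$ for some $\kappa\in\mathbb R$, then $\lambda(\mu)\ge\kappa+1/c_P$.*

**(ii)** *If $\mu=\mu_1\otimes\mathcal N(0,\sigma^2I_{n-1})$ for any smooth positive density $\mu_1$ on $\mathbb R$, then $\lambda(\mu)\ge\sigma^{-2}$.*

See Appx. C.5. Part (ii) covers every mixture of Gaussians of covariance $\sigma^2I$ centered on a line. So the loss can certify compatibility even when the sampler mixes arbitrarily slowly.

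### 3.3 Data with a Hole

Let $\mu_\sigma$ be the uniform distribution on the unit circle in $\mathbb R^2$, convolved with $\mathcal N(0,\sigma^2I)$. Its Poincaré constant is at most $1+\sigma^2$, since these constants are subadditive under convolution. The following failure is therefore not caused by slow mixing.

**Theorem 3.2** (failure on a circle). *There is $c>0$ such that, for all small $\sigma$, some smooth positive conditionals on $\mathbb R^2\times\mathbb R^2$ with $q(z|x)=\mathcal N(z|x,\sigma^2I)$ have these properties.*

**(i)** *They generate $\mu_\sigma$ exactly.*

**(ii)** *The loss satisfies $\mathcal C\le e^{-c/\sigma^2}$. Moreover, $\lambda(\mu_\sigma)\le e^{-c/\sigma^2}$.*

**(iii)** *For all distributions $u$ of $x$ and $w$ of $z$,*
$$\mathrm{TV}\big(u(dx)\,q(dz|x),\ w(dz)\,p(dx|z)\big)\ge1-e^{-c/\sigma^2}.$$

**(iv)** *Outside a set of $\rho$-measure at most $e^{-c/\sigma^2}$, each point has a neighborhood on which $p$ and $q$ coincide with a smooth positive compatible pair.*

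The proof is in Appx. C.6. We tilt the true posterior by the signed angle from $z$ to $x$. Locally this angle is a function of $x$ minus a function of $z$, so its mixed Hessian vanishes. Globally it makes encoding followed by decoding rotate the data.

By (iv), adding higher derivatives to the loss does not expose the defect near the data. Any pointwise local penalty that vanishes on compatible pairs vanishes here outside an exponentially small set.

The failure also occurs with an additive Gaussian *decoder*, as used in the experiments of [1]. Exchanging $x$ and $z$ gives such a pair. It satisfies (iii), and its loss under $\mu_\sigma(x)q(z|x)$ is exponentially small (Appx. C.6).

## 4 Conclusions and Discussions

The compatibility loss is a sharp certificate for strongly monotone conditionals. For general data its strength is determined by the curl gap, and a single hole can make it exponentially weak. Thm. 2.2 applies beyond cyclic conditionals, for instance to Langevin sampling with a learned score whose Jacobian is not symmetric.

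Our results concern the population loss and the continuous-time sampler. We do not analyze discretization, or whether training together with the data-fitting loss reaches pairs like those in Thm. 3.2.

# Supplementary Materials

## A Background in Analysis

### A.1 Functional Inequalities

If $e^{-V}$ is a probability density with $\nabla^2V\succ0$, then $\operatorname{Var}(f)\le\mathbb E[\nabla f^\top(\nabla^2V)^{-1}\nabla f]$ [9].

If $\nabla^2V\succeq\alpha I$, then $\mathrm{KL}(\pi\|e^{-V})\le\frac1{2\alpha}\mathbb E_\pi|\nabla\log\pi+\nabla V|^2$ [11, Ch. 5].

Let $\pi,\pi'$ have finite second moments and finite Fisher information, and let $(y,y')$ be their $W_2$-optimal coupling. Displacement convexity of entropy gives [12, Ch. 10]
$$\mathbb E\big[(\nabla\log\pi(y)-\nabla\log\pi'(y'))\cdot(y-y')\big]\ge0. \tag{5}$$

### A.2 Stationary Densities

Let $F$ be smooth, and let $B$ be a closed ball with outer normal $\nu$. There is a smooth positive probability density $\mu$ on $B$ such that $j=F+\nabla\log\mu$ satisfies $\operatorname{div}(\mu j)=0$ in $B$ and $j\cdot\nu=0$ on $\partial B$. It is the invariant density of the normally reflected diffusion. Consequently
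$$\mathbb E_\mu[j\cdot\nabla f]=0\quad\text{for all smooth }f\text{ on }B. \tag{6}$$
On $\mathbb R^n$, a confining $F$ has at most one stationary probability density, because $|x|^2$ is a Lyapunov function [13, Ch. 4].

### A.3 Weighted Hodge Theory

Repeated indices are summed. For $\mu=e^{-U}$, put $\partial_i^*:=-\partial_i+\partial_iU$. We identify 1-forms with vector fields, and 2-forms with antisymmetric matrices $\eta$ of squared length $\frac12\|\eta\|^2$. The formal adjoint $\delta$ of $d$ in $L^2(\mu)$ is given by $\delta v=\partial_i^*v_i$ and $(\delta\eta)_k=\partial_i^*\eta_{ik}$. Let $\Delta_\mu:=d\delta+\delta d$. We use two facts.

**(i)** On a closed ball, consider $\Delta_\mu$ on 1-forms with the boundary conditions $\nu\cdot\omega=0$ and $\nu_i(d\omega)_{ik}=0$. This is a self-adjoint elliptic boundary problem ([14, Sec. 5.9]; see [8] for weights). Its kernel consists of the tangential $\omega$ with $d\omega=0$ and $\delta\omega=0$. For smooth $j$ orthogonal to the kernel, $\Delta_\mu\omega=j$ has a solution smooth up to the boundary.

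The kernel is in fact zero. Such an $\omega$ equals $\nabla f$ for some $f$, so $\mathbb E|\omega|^2=\mathbb E[f\,\delta\omega]=0$.

**(ii)** On $\mathbb R^n$, the operators $\mathsf D:=d+\delta$ and $\Delta_\mu=\mathsf D^2$ are essentially self-adjoint on smooth compactly supported forms [15]. Chernoff's theorem applies because conjugation by $\sqrt\mu$ turns $\mathsf D$ into the unweighted operator plus a smooth symmetric term of order zero.

## B Lemmas

**Lemma B.1** (Bochner formula). *Let $\mu=e^{-U}$ be smooth and positive on a closed ball $B$ of radius $\ell$. If $v$ is smooth and $v\cdot\nu=0$ on $\partial B$, then*
$$\mathbb E(\delta v)^2=\mathbb E\big[\partial_iv_l\,\partial_lv_i+v^\top\nabla^2U\,v\big]+\frac1\ell\int_{\partial B}|v|^2\mu .$$
*For compactly supported $v$ on $\mathbb R^n$, the same holds without the last term.*

*Proof.* We have $\mathbb E(\delta v)^2=\mathbb E[v_l\,\partial_l\delta v]$ and $\partial_l\delta v=\partial_i^*\partial_lv_i+(\partial_l\partial_iU)v_i$. A second integration by parts gives the stated expectation and the boundary term $-\int_{\partial B}\nu_iv_l\partial_lv_i\,\mu$. Differentiating $v\cdot\nu=0$ along $v$ gives $\nu_iv_l\partial_lv_i=-|v|^2/\ell$. ∎

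**Lemma B.2** (curl bound on a ball). *Let $F,\mu,j$ be as in Appx. A.2, and let the symmetric part $S$ of the Jacobian of $F$ be $\kappa$-two-positive on $B$. Then $\mathbb E_\mu|j|^2\le\mathbb E_\mu\Phi(S,dF)$.*

*Proof.* Write $\mu=e^{-U}$, so that $F=\nabla U+j$ and $dj=dF$.

**(1) A potential for $j$.** Solve $\Delta_\mu\omega=j$ by Appx. A.3(i), and put $\eta:=d\omega$. Then $j=\nabla(\delta\omega)+\delta\eta$. The field $j$ is orthogonal to gradients by (6). So is $\delta\eta$, since $\mathbb E[\delta\eta\cdot\nabla f]=\mathbb E[\eta_{ik}\partial_i\partial_kf]=0$. Hence $\nabla(\delta\omega)=0$, and
$$j_k=\partial_i^*\eta_{ik},\qquad \nu_i\eta_{ik}=0\ \text{ on }\partial B,\qquad \partial_i\eta_{lk}-\partial_l\eta_{ik}=-\partial_k\eta_{il}. \tag{7}$$
The last identity is $d\eta=0$. Integrating by parts,
$$\mathbb E|j|^2=\mathbb E[\eta_{ik}\partial_ij_k]=\tfrac12\mathbb E\langle\eta,dF\rangle. \tag{8}$$

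**(2) The Bochner estimate.** Squaring the last identity in (7) and summing gives
$$\partial_i\eta_{lk}\,\partial_l\eta_{ik}=\tfrac12\sum_{i,k,l}(\partial_k\eta_{il})^2\ge0 .$$
Each column of $\eta$ is tangential. Applying Lem. B.1 to the columns and summing,
$$\mathbb E|j|^2\ge\mathbb E[\eta_{ik}\eta_{lk}\,\partial_i\partial_lU]. \tag{9}$$

**(3) The cubic term vanishes.** Multiply the last identity in (7) by $\eta_{ik}$ and sum. Antisymmetry gives $\eta_{ik}\partial_k\eta_{il}=\eta_{ik}\partial_i\eta_{lk}$, so
$$\eta_{ik}\partial_i\eta_{lk}=\tfrac14\partial_l\|\eta\|^2 .$$
We now integrate by parts, with no boundary term by (7):
$$\mathbb E[\eta_{ik}\eta_{lk}\,\partial_ij_l]=\mathbb E[j_l\,\partial_i^*(\eta_{ik}\eta_{lk})]=\mathbb E[j_lj_k\eta_{lk}]-\tfrac14\mathbb E\big[j\cdot\nabla\|\eta\|^2\big]=0 .$$
The first term vanishes by antisymmetry and the second by (6).

**(4) Conclusion.** Since $\partial_iF_l=\partial_i\partial_lU+\partial_ij_l$, step (3) turns (9) into $\mathbb E|j|^2\ge\mathbb E\operatorname{tr}(\eta^\top S\eta)$. Subtracting this from twice (8),
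$$\mathbb E|j|^2\le\mathbb E\big[\langle\eta,dF\rangle-\operatorname{tr}(\eta^\top S\eta)\big]\le\mathbb E\,\Phi(S,dF).\qquad∎$$

**Lemma B.3** (removing compact support). *Let $j$ be a smooth field on $\mathbb R^n$ with $\operatorname{div}(\mu j)=0$ and $j,dj\in L^2(\mu)$. Then $\lambda(\mu)\,\mathbb E_\mu|j|^2\le\frac12\mathbb E_\mu\|dj\|^2$.*

*Proof.* Let $\|\cdot\|_2$ be the $L^2(\mu)$ norm on forms. By Appx. A.3(ii), $j$ lies in the domain of the self-adjoint operator $\mathsf D$, and $\mathsf Dj=dj$. For $\epsilon>0$, define the 2-form $\eta:=(\Delta_\mu+\epsilon)^{-1}dj$ and the 1-form
$$j_\epsilon:=\mathsf D\eta=\Delta_\mu(\Delta_\mu+\epsilon)^{-1}j .$$

Choose smooth compactly supported 2-forms $\eta_k$ with $\eta_k\to\eta$ and $\Delta_\mu\eta_k\to\Delta_\mu\eta$. Then $\mathsf D\eta_k\to j_\epsilon$, and taking the part of degree one gives $\delta\eta_k\to j_\epsilon$. Each $\delta\eta_k$ is compactly supported and satisfies $\delta\delta\eta_k=0$. Also $d\delta\eta_k\perp\delta d\eta_k$. So Def. 2.6 gives
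$$\lambda(\mu)\|\delta\eta_k\|_2^2\le\|d\delta\eta_k\|_2^2\le\|\Delta_\mu\eta_k\|_2^2 .$$
In the limit, $\lambda(\mu)\|j_\epsilon\|_2^2\le\|\Delta_\mu\eta\|_2^2\le\|dj\|_2^2$.

As $\epsilon\to0$, the spectral theorem gives $j_\epsilon\to j-h$, where $h$ is the projection of $j$ onto $\ker\mathsf D$. It remains to show that $h=0$. The form $h$ is smooth with $dh=0$ and $\delta h=0$, so $h=\nabla f$. Take compactly supported cutoffs $0\le\chi_k\uparrow1$ with $\sup|\nabla\chi_k|\to0$. Testing $\delta h=0$ against $\chi_k\arctan f$,
$$\mathbb E\frac{\chi_k|h|^2}{1+f^2}=-\mathbb E[\arctan(f)\,h\cdot\nabla\chi_k]\longrightarrow0 .$$
Hence $h=0$. ∎

## C Proofs

### C.1 Proof of Theorem 2.2

Let $\mu_\ell$ be the density of Appx. A.2 on the centered ball of radius $\ell$. Take $f=|x|^{2k}$ in (6) and integrate by parts. Since $\nu\cdot\nabla f\ge0$, we get $\mathbb E_{\mu_\ell}[F\cdot\nabla f]\le\mathbb E_{\mu_\ell}\Delta f$. Thus
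$$c\,\mathbb E_{\mu_\ell}|x|^{2k}\le(c'+2k+n-2)\,\mathbb E_{\mu_\ell}|x|^{2k-2},$$
and every moment is bounded uniformly in $\ell$.

By Harnack's inequality and interior elliptic estimates, a subsequence converges smoothly on compact sets as $\ell\to\infty$. The limit $\mu$ has mass one by the moment bounds, is stationary, and is positive by Harnack's inequality. It is unique by Appx. A.2, and it has finite moments of all orders.

Now pass to the limit in Lem. B.2. Fatou's lemma applies to the left side. The right side converges because $\Phi(S,dF)$ is continuous and has polynomial growth by (3).

For $F=x+Ax$, we have $\mu=\mathcal N(0,I)$, $j=Ax$, $S=I$ and $dF=-2A$. Both sides equal $\|A\|^2$. ∎

### C.2 Proof of Theorem 2.3

Since $D\succeq\beta I$, the density $q(\cdot|x)$ has Gaussian tails about a mode of norm at most $|\nabla_zQ(x,0)|/\beta$. This justifies differentiating under the integral, and shows that the Jacobian of $F$ has polynomial growth.

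**(1) The Jacobian of the drift.** Put $b:=\frac12\nabla_x(P+Q)$, so that $\nabla_xQ=b+s/2$ and $\nabla_xP=b-s/2$. From (1),
$$\partial_iF_k=\mathbb E_x[\partial_i\partial_kP]-\operatorname{Cov}_x\big(b_i+\tfrac12s_i,\ b_k-\tfrac12s_k\big).$$
Define $M_{ik}:=\operatorname{Cov}_x(b_i,s_k)$ and $S_0:=\mathbb E_x\nabla_x^2P-\operatorname{Cov}_x(b)$. Separating the symmetric and antisymmetric parts,
$$S=S_0+\tfrac14\operatorname{Cov}_x(s)\succeq S_0,\qquad dF=M-M^\top. \tag{10}$$

**(2) Two-positivity.** Fix $x$ and $v\in\mathbb R^n$. Since $\nabla_z(v\cdot b)=N^\top v$, the Brascamp–Lieb inequality gives
$$\operatorname{Var}_x(v\cdot b)\le\mathbb E_x[v^\top ND^{-1}N^\top v].$$
Hence $S\succeq S_0\succeq\mathbb E_xT$. The sum of the two smallest eigenvalues is the minimum of the trace over two-dimensional subspaces, so it is monotone and concave. Therefore $S$ is $\kappa$-two-positive, and Thm. 2.2 applies.

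**(3) A joint estimate of both terms in (2).** Let $h_k:=\nabla_zs_k$ be the $k$-th column of $R^\top$. For each fixed $k$, Brascamp–Lieb gives
$$\operatorname{Var}_x(s_k+v\cdot b)\le\mathbb E_x\big[(h_k+N^\top v)^\top D^{-1}(h_k+N^\top v)\big].$$
Expand both sides, subtract $v^\top\mathbb E_x[\nabla_x^2P]\,v$, and use $S\succeq S_0$:
$$\operatorname{Var}_x(s_k)+2v\cdot M_{\cdot k}-v^\top Sv\le\mathbb E_x\big[h_k^\top D^{-1}h_k+2v^\top ND^{-1}h_k-v^\top Tv\big].$$

Take $v$ to be the $k$-th column of an antisymmetric matrix $A$, and sum over $k$. Put $\Xi:=ND^{-1}R^\top-RD^{-1}N^\top$. By (10),
$$\operatorname{tr}\operatorname{Cov}_x(s)+\langle A,dF\rangle-\operatorname{tr}(A^\top SA)\le\mathbb E_x\big[\operatorname{tr}(RD^{-1}R^\top)+\langle A,\Xi\rangle-\operatorname{tr}(A^\top TA)\big].$$
Bound the right side using (3), and then take the supremum over $A$ on the left:
$$\operatorname{tr}\operatorname{Cov}_x(s)+\Phi(S,dF)\le\mathbb E_x\big[\operatorname{tr}(RD^{-1}R^\top)+\Phi(T,\Xi)\big].$$
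Integrating against $\mu$ and using (2) and Thm. 2.2 proves (4). The final claim follows from (3) and $\|\Xi\|\le2L\|R\|$. ∎

### C.3 Proof of Theorem 2.4 and Corollary 2.5

**The bounds.** The hypothesis gives $D\succeq\beta I$ and $T\succeq\alpha I$. Step (2) above, which did not use confinement, gives $S\succeq\alpha I$. So $F$ is confining and Thm. 2.3 applies.

Drop the antisymmetry constraint in
$$\Phi(T,\Xi)=\sup_{A=-A^\top}\big\{2\langle A,ND^{-1}R^\top\rangle-\operatorname{tr}(A^\top TA)\big\}.$$
This gives $\Phi(T,\Xi)\le\operatorname{tr}(RD^{-1}N^\top T^{-1}ND^{-1}R^\top)$. By block inversion,
$$D^{-1}+D^{-1}N^\top T^{-1}ND^{-1}=(H^{-1})_{zz}\preceq\beta^{-1}I .$$
So (4) yields the bound on $\mathcal I$. Since $\nabla_x^2P\succeq\alpha I$, the log-Sobolev inequality for each $p(\cdot|z)$ gives $\mathcal K\le\mathcal I/(2\alpha)$.

**Optimality.** By rescaling, assume $\alpha=\beta=1$. For $B\in\mathbb R^{n\times m}$, take $p=\mathcal N(Bz,I)$ and $q=\mathcal N(-B^\top x,I)$. Then
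$$H=I,\qquad R=2B,\qquad F=(I+BB^\top)x .$$
Here $\mathcal E=0$ and $\mathcal I=\mathcal V=4\|B\|^2=\mathcal C$.

With $\Gamma:=I+2BB^\top$, we also have $\rho(x|z)=\mathcal N(-\Gamma^{-1}Bz,\Gamma^{-1})$. The Gaussian KL formula gives $\mathcal K=2\|B\|^2+O(\|B\|^4)$. Thus $\mathcal K/\mathcal C\to1/2$ as $B\to0$.

**Determinacy.** Put $\mathcal F:=(\nabla_xP,\nabla_zQ)$. We may assume that the right side of Cor. 2.5 is finite. Since $\mathcal F$ has polynomial growth, both $\pi$ and $\rho$ then have finite Fisher information. For their optimal coupling, $H\succeq I$ gives
$$W_2^2\le\mathbb E[(\mathcal F(y)-\mathcal F(y'))\cdot(y-y')].$$
Add (5) and apply Cauchy–Schwarz:
$$W_2\le\|\mathcal F+\nabla\log\pi\|_{L^2(\pi)}+\|\mathcal F+\nabla\log\rho\|_{L^2(\rho)} .$$
The first norm is the term in the statement. The second equals $\sqrt{\mathcal I}\le\sqrt{\mathcal C}$. ∎

### C.4 Proof of Theorem 2.7

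**Upper bound.** Assume $\mathcal C<\infty$. The Poincaré inequality gives $\mathcal V\le\mathcal C$. Differentiating $F=-\mathbb E_xs$,
$$\partial_iF_k=-\mathbb E_x[\partial_i\partial_kr]+M'_{ik},\qquad M'_{ik}:=\operatorname{Cov}_x(\partial_iQ,s_k).$$
The first term is symmetric, so $dF=M'-M'^\top$. Cauchy–Schwarz gives $|M'_{\cdot k}|^2\le J\operatorname{Var}_x(s_k)$. Hence
$$\tfrac12\|dF\|^2\le2\|M'\|^2\le2J\operatorname{tr}\operatorname{Cov}_x(s).$$
Since $dj=dF$, Lem. B.3 gives
$$\lambda(\mu)\,\mathcal E\le2J\,\mathcal V. \tag{11}$$
Together with (2), this proves the upper bound.

**Lower bound.** Fix a field $v$ admissible in Def. 2.6. Let $\tau:=J^{-1/2}$ and $q(z|x):=\mathcal N(z|x/\tau,I_n)$, which satisfies both encoder conditions. Put
$$y:=x-\tau z,\qquad Y:=yy^\top-\tau^2I .$$
Given $x$, we have $y\sim\mathcal N(0,\tau^2I)$, so $y$ and $Y$ have mean zero. Define
$$g(x,z):=v_k(x)y_k-\tfrac12Y_{ik}\,\partial_iv_k(x),\qquad p(x|z)\propto\mu(x)\,q(z|x)\,e^{g(x,z)} .$$
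The function $g(\cdot,z)$ is supported in a fixed compact set, so the normalizer is finite and smooth in $z$.

We have $s=\nabla\log\mu+\nabla_xg$, and direct differentiation gives
$$\partial_{x_l}g=v_l+\tfrac12(dv)_{lk}\,y_k-\tfrac12Y_{ik}\,\partial_l\partial_iv_k. \tag{12}$$
Therefore $F=-\nabla\log\mu-v$ and $j=-v$. So the pair lies in $\mathcal M(\mu,J)$, and $\mathcal I\ge\mathbb E_\mu|v|^2$.

Differentiating (12) in $z$ shows that $-R/\tau$ equals $\frac12dv$ plus a term linear in $y$ with bounded coefficients. Hence
$$J\mathcal C=\tfrac14\mathbb E_\mu\|dv\|^2+O(1/J).$$
It follows that $\liminf_{J\to\infty}c(\mu,J)/J\ge4\,\mathbb E_\mu|v|^2/\mathbb E_\mu\|dv\|^2$. The supremum over $v$ is $2/\lambda(\mu)$. ∎

### C.5 Proof of Proposition 3.1

Let $v$ be admissible in Def. 2.6. We have $\frac12\|dv\|^2=\|\nabla v\|^2-\partial_iv_l\,\partial_lv_i$ and $\delta v=0$. So Lem. B.1 gives
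$$\tfrac12\mathbb E\|dv\|^2=\mathbb E\|\nabla v\|^2+\mathbb E[v^\top\nabla^2U\,v]. \tag{13}$$

**(i)** Testing $\delta v=0$ against linear functions gives $\mathbb Ev=0$. Apply the Poincaré inequality to each component of $v$ in (13).

**(ii)** Write $x=(x_1,x')$ and $v=(v_1,v')$. Lem. B.1 applied to $(v_1,0)$ gives $\mathbb E[(\partial_1v_1)^2+v_1^2\,\partial_1^2U]\ge0$. So (13) is at least
$$\mathbb E|\nabla_{x'}v_1|^2+\sigma^{-2}\,\mathbb E|v'|^2 .$$
Testing $\delta v=0$ against functions of $x_1$ gives $\mathbb E[v_1|x_1]=0$. The Gaussian Poincaré inequality in $x'$ then bounds the first term below by $\sigma^{-2}\mathbb Ev_1^2$. ∎

### C.6 Proof of Theorem 3.2

Identify $\mathbb R^2$ with $\mathbb C$. Fix smooth cutoffs with values in $[0,1]$:

- $\chi_1$ is supported in $(1/2,2)$ and equals one on $[3/4,5/4]$;
- $\chi_2$ is supported in $[0,1/4)$ and equals one on $[0,1/8]$.

With $\epsilon:=10^{-3}$, define
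$$G(x,z):=\epsilon\,\chi_1(|z|)\,\chi_2(|x-z|)\operatorname{Arg}(x/z),\qquad p(x|z)\propto\mu_\sigma(x)\,q(z|x)\,e^{G(x,z)/\sigma^2}.$$
On the support of the cutoffs, $|x/z-1|<1/2$. So $G$ is smooth and compactly supported, and $|G|\le\epsilon$.

**(i)** We have $s=\nabla\log\mu_\sigma+\sigma^{-2}\nabla_xG$, so
$$j:=F+\nabla\log\mu_\sigma=-\sigma^{-2}\,\mathbb E_x\nabla_xG .$$
For orthogonal $O$, we have $G(Ox,Oz)=\det(O)\,G(x,z)$. Hence $j(Ox)=\det(O)\,Oj(x)$, which forces $j(x)=f(|x|)\,ix$ for a real function $f$. Since $\mu_\sigma$ is radial, $\operatorname{div}(\mu_\sigma j)=0$.

**(ii)** Let $\mathcal U:=\{3/4<|z|<5/4,\ |x-z|<1/8\}$. On $\mathcal U$, the function $G$ is locally $\epsilon(\arg x-\arg z)$. So $R=0$ on $\mathcal U$, while $\|R\|=O(\sigma^{-2})$ everywhere.

Under $\rho$, leaving $\mathcal U$ requires the data noise or the encoder noise to have length at least $1/8$. Thus $\rho(\mathcal U^c)\le2e^{-1/(128\sigma^2)}$, which gives the bound on $\mathcal C$.

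As $\sigma\to0$, the field $\sigma^2j$ converges uniformly to $-\nabla_xG(x,z)|_{z=x}$, which has length $\epsilon$ on the unit circle. So $\sigma^4\mathcal E\to\epsilon^2$. Inequality (11), with $J=\sigma^{-2}$ and $\mathcal V\le\sigma^2\mathcal C$, gives $\lambda(\mu_\sigma)\le2\mathcal C/\mathcal E$.

**(iii)** Integrating over the circle shows that $p(x|z)\propto h(|x|/\sigma^2)\,e^{-\Psi(x,z)/\sigma^2}$, where
$$\Psi(x,z):=\tfrac12(|x|-1)^2+\tfrac12|x-z|^2-G(x,z),\qquad h(t):=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-t(1-\cos\phi)}\,d\phi .$$
For an absolute constant $c_0>0$, we have $c_0(1+t)^{-1/2}\le h(t)\le1$.

The key observation is that $z$ never minimizes $\Psi(\cdot,z)$. For $z\ne0$, the gradient at $x=z$ is
$$(|z|-1)\frac{z}{|z|}-\epsilon\,\chi_1(|z|)\frac{iz}{|z|^2}.$$
Its two terms are orthogonal and never vanish together. For $z=0$, we have $\Psi(1/2,0)=1/4<1/2=\Psi(0,0)$.

*Case $|z|\le12$.* By continuity and compactness, there are $\varrho\in(0,1]$ and $\gamma>0$, independent of $\sigma$, and points $x_z$ from a fixed finite set, such that
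$$\sup_{B(x_z,\varrho)}\Psi(\cdot,z)\le\inf_{B(z,\varrho)}\Psi(\cdot,z)-\gamma .$$
Comparing the masses of these two balls gives $p(B(z,\varrho)\,|\,z)=O(\sigma^{-1}e^{-\gamma/\sigma^2})$.

*Case $t:=|z|\ge12$.* Here $G(\cdot,z)=0$, and
$$\inf_{B(z,1)}\Psi(\cdot,z)-\sup_{B(z/2,1)}\Psi(\cdot,z)\ge\frac{(t-2)^2}2-\frac{t^2}8-\frac{(t/2+1)^2}2\ge\frac t2 .$$
Hence $p(B(z,1)\,|\,z)\le c_0^{-1}(1+t/\sigma^2)^{1/2}e^{-t/(2\sigma^2)}$.

So the event $\{|x-z|\le\varrho\}$ has exponentially small probability under $p(\cdot|z)$, uniformly in $z$. Under $q(\cdot|x)$ it has probability $1-e^{-\varrho^2/(2\sigma^2)}$ for every $x$. Integrating against $w$ and $u$ proves (iii).

**(iv)** Each point of $\mathcal U$ lies in an open rectangle $\mathcal X\times\mathcal Z$ on which $a(x)q=b(z)p$, for some smooth positive $a$ and $b$. Choose smooth cutoffs $\phi(x),\psi(z)\in[0,1]$, compactly supported in $\mathcal X$ and $\mathcal Z$, and equal to one near the point. Define the smooth positive joint density
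$$\pi\propto\phi(1-\psi)\,aq+\psi\,bp+(1-\phi)(1-\psi)\,e^{-|x|^2-|z|^2}.$$
The right side equals $bp$ for all $x$ when $\psi(z)=1$, and equals $aq$ for all $z$ when $\phi(x)=1$. So the conditionals of $\pi$ are $p$ and $q$ near the point. ∎

**The exchanged pair.** Statement (iii) is symmetric in the two conditionals. It remains to show that $\mathcal U^c$ has exponentially small mass under $\mu_\sigma(z)p(x|z)$.

Outside an exponentially small event, $\big||z|-1\big|\le1/32$. For such $z$ and small $\sigma$, integrating over $B(z,\sigma)$ shows that
$$\int h(|x|/\sigma^2)\,e^{-\Psi/\sigma^2}dx\ge e^{-0.002/\sigma^2}.$$
The integral over $|x-z|\ge1/8$ is at most $2\pi\sigma^2e^{-(1/128-\epsilon)/\sigma^2}$. Since $1/128-\epsilon>0.006$, the ratio is exponentially small. ∎
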